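\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\re}{\mathop{\rm Re}}
\newcommand{\im}{\mathop{\rm Im}}

\begin{document}

\title{\bf Characterizations of exponential distribution via regression on two record values a fixed distance apart}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Let $R_1,R_2,\ldots$ be the record values from a continuous distribution with support $[0,\infty)$. We study the regression of the mean of $g(R_2),\ldots,g(R_n)$ on $R_1=u$ and $R_{n+m}=v$. For all $n\ge2$ and $m\ge 2$, the distribution is exponential as soon as this regression agrees with the exponential one on a single line $v=u+\ell$. Here $g$ is continuous, strictly monotone, and subject to a condition at infinity, which every positive power satisfies for every $\ell>0$. For $g(x)=x$ we also obtain a linear stability estimate. Counterexamples show that neither the restriction $m\ge2$ nor the condition at infinity can be dropped.
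\end{abstract}

\vspace{0.3cm}\noindent {\it MSC Classification:} 62G30; 62E10.

\vspace{0.3cm}\noindent {\it Keywords:} characterizations, exponential distribution, record values, non-adjacent covariates, stability.

\section{Discussion of results}

Let $R_1<R_2<\ldots$ be the upper record values of a sequence of independent observations with cumulative distribution function (c.d.f.) $F$, the first observation being counted as $R_1$. {\it Throughout, $F$ is continuous with support $[0,\infty)$.} Equivalently, the cumulative hazard function $H(x)=-\ln(1-F(x))$ is a continuous increasing bijection of $[0,\infty)$. No density is assumed. We look for conditions under which
\be\label{exp}
F(x)=1-e^{-cx},\qquad (x\ge 0),
\ee
for some $c>0$. For integers $n\ge2$, $m\ge1$ and a function $g$ continuous in $[0,\infty)$, put
\[
M(u,v)=E\left[\frac{g(R_2)+\ldots+g(R_n)}{n-1}\ \Big|\ R_1=u,\ R_{n+m}=v\right],\qquad (0\le u<v).
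\]
This regression has exactly one continuous version (Lemma 1), and we always use that version. With $N=n+m-2$, define the probability density
\[
w(z)=\frac{N}{n-1}\sum_{i=0}^{n-2}\binom{N-1}{i}z^i(1-z)^{N-1-i},\qquad (0\le z\le 1).
\]
If $F$ is exponential, then for all $0\le u<v$
\be\label{id}
M(u,v)=\int_0^1 g(u+(v-u)z)\,w(z)\,dz .
\ee

Several converses are known. For $m=1$ we have $w\equiv1$. Bairamov et al.\ (2005) treat this case for $n=2$, and Akhundov and Nevzorov (2007) treat it for any $n$ and $g(x)=x$. Yanev (2010) extends the latter result to a wide class of functions $g$. In his Theorem 2 he shows that (\ref{id}) implies (\ref{exp}) also for $m=2$. He assumes there that $F''$ and $g'$ are continuous in $(0,\infty)$, that $g'(0+)\ne0$, and that the hazard rate is nowhere constant near zero. He leaves larger $m$ open. The regression of a single record value on non-adjacent covariates, which includes our case $n=2$, is studied under smoothness conditions by Yanev et al.\ (2008) and Yanev (2012, 2017). For linear combinations of two record values, see Yanev and Ahsanullah (2009).

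All these theorems assume the regression identity for every pair $u<v$. The proofs in Yanev (2010, 2012) use only pairs with $u$ at the left end of the support, but they need every value of the distance $v-u$. Our main result is that, when the second covariate is not adjacent to the sample, one distance is enough.

\vspace{0.5cm}{\bf Theorem 1}\ {\it For all integers $n\ge2$ and $m\ge2$ there is a number $\gamma_0=\gamma_0(n,m)>0$ with the following property. Let $\ell>0$ and suppose that

(i) $g$ is continuous and strictly monotone in $[0,\infty)$;

(ii) $g'(x)$ exists, is continuous and is non-zero for large $x$, and for some real $\gamma<\gamma_0/\ell$
\[
\lim_{x\to\infty}\frac{g'(x+t)}{g'(x)}=e^{\gamma t}\qquad\mbox{uniformly in } 0\le t\le \ell .
\]
Then (\ref{exp}) holds if and only if (\ref{id}) holds for $v=u+\ell$ and all $u\ge0$.}

\vspace{0.5cm}Condition (ii) is met for every $\ell$ if $g''/g'$ has a finite non-positive limit at infinity. Examples are $x^p$, $(1+x)^{-p}$ and $e^{-px}$ with $p>0$, as well as $\ln(1+x)$ and $e^{\sqrt x}$. If the limit is finite and positive, then every sufficiently small $\ell$ is admissible. Since the mean of $w$ is $n/(2(n+m-1))$, the choice $g(x)=x$ gives the following.

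\vspace{0.5cm}{\bf Corollary 1}\ {\it Fix $n\ge2$, $m\ge2$ and $\ell>0$. Then (\ref{exp}) holds if and only if for all $u\ge0$
\be\label{lin}
E\left[\frac{R_2+\ldots+R_n}{n-1}\ \Big|\ R_1=u,\ R_{n+m}=u+\ell\right]=u+\frac{n\ell}{2(n+m-1)} .
\ee}

This characterization is stable. The error in (\ref{lin}) is comparable, from above and from below, with the deviation of $H$ from its chords of horizontal length $\ell$.

\vspace{0.5cm}{\bf Theorem 2}\ {\it Let $n\ge2$, $m\ge2$, $\ell>0$ and $g(x)=x$. Denote
\[
\varepsilon=\sup_{u\ge0}\left|\frac{M(u,u+\ell)-u}{\ell}-\frac{n}{2(n+m-1)}\right| .
\]
Then, with a constant $C$ depending only on $n$ and $m$,
\[
\frac{n-1}{N}\,\varepsilon\ \le\ \sup_{u\ge0}\ \max_{0\le z\le1}\left|\frac{H(u+\ell z)-H(u)}{H(u+\ell)-H(u)}-z\right|\ \le\ C\varepsilon .
\]}

The next theorem shows that the adjacent case behaves differently: in the identity of Akhundov and Nevzorov, the least number of distances that yields a characterization is two. It also shows that (ii) cannot be omitted from Theorem 1.

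\vspace{0.5cm}{\bf Theorem 3}\ {\it Let $n\ge2$ and $\ell>0$.

(a) If $m=1$ and $g(x)=x$, then some non-exponential $F$ with a continuous positive density in $[0,\infty)$ satisfies (\ref{id}) whenever $v-u=\ell$.

(b) If $m=1$, $g$ is continuous and strictly monotone, and (\ref{id}) holds whenever $v-u\in\{\ell,2\ell\}$, then (\ref{exp}) holds.

(c) Let $m\ge1$ and $g(x)=e^{\gamma x}$, where $\gamma>0$ and
\be\label{big}
\int_0^1(2z-1)\,w(z)\,e^{\gamma \ell z}\,dz>0 .
\ee
Then the conclusion of (a) holds.}

\vspace{0.5cm}Inequality (\ref{big}) is true for all large $\gamma\ell$, because the density proportional to $w(z)e^{\gamma\ell z}$ concentrates at $z=1$. Thus, for $g(x)=e^{\gamma x}$ with $\gamma>0$ and $m\ge2$, a short distance characterizes (\ref{exp}) and a long one does not. We do not determine where the transition takes place.

Theorem 1 asks more of $g$ than Theorem 2 of Yanev (2010) does. With more distances, the same method dispenses with both (i) and (ii).

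\vspace{0.5cm}{\bf Theorem 4}\ {\it Let $n\ge2$ and $m\ge2$. Suppose $g$ is non-constant, continuous in $[0,\infty)$ and continuously differentiable in $(0,\infty)$. Let $S\subset(0,\infty)$ satisfy $\inf S=0$. Assume either that the zeros of $g'$ in $(0,\infty)$ are isolated, or that $S=(0,\infty)$. Then (\ref{exp}) holds if and only if (\ref{id}) holds whenever $v-u\in S$.}

\vspace{0.5cm}The case $m=2$, $S=(0,\infty)$ contains Yanev's theorem, in which our assumption on the support is implicit.

Let us comment on the method. For $m=1$, equation (\ref{id}) is linear in $H$. Parts (a) and (b) of Theorem 3 are then analogues of the two-radius theorems for mean values of Delsarte and Lions (1959) and Zalcman (1972). For $m\ge2$ the equation is non-linear. Its linearization is a convolution equation with a signed kernel, in contrast to the integrated Cauchy equation used for one covariate by Dembi\'nska and Weso\l owski (2000).

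We use twice the fact that $w$ decreases when $m\ge2$. First, it provides a monotone functional, which forces $H$ to be almost linear on arbitrarily remote intervals. Second, it locates the zeros of the characteristic function of the linearized equation (compare P\'olya (1918)), so that small deviations from linearity die out from right to left. The passage from these zeros to non-linear stability, and the construction in Theorem 3(c), adapt standard ideas on linearized stability and stable manifolds; see Hale and Verduyn Lunel (1993). The estimates we need are proved below.

\section{Proofs}

Let $W(z)=\int_0^z w(y)\,dy$. For $m\ge2$ the derivative of $w$ telescopes to
\[
w'(z)=-\frac{N(N-1)}{n-1}\binom{N-2}{n-2}z^{n-2}(1-z)^{m-2}.
\]
In this case, therefore, $W$ is strictly concave in $[0,1]$. Also, $0<w\le w(0)=N/(n-1)$ in $[0,1)$, and $w$ has a zero of exact order $m-1$ at $z=1$.

\vspace{0.3cm}{\bf Lemma 1}\ {\it The unique continuous version of $M$ is
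\be\label{M}
M(u,v)=\int_u^v g(t)\,w\left(\frac{H(t)-H(u)}{H(v)-H(u)}\right)\frac{dH(t)}{H(v)-H(u)} .
\ee
In particular, (\ref{exp}) implies (\ref{id}). If $g$ has bounded variation in $[u,v]$, then the right-hand side of (\ref{id}) minus its left-hand side equals
\be\label{parts}
\int_u^v\left[W\left(\frac{H(t)-H(u)}{H(v)-H(u)}\right)-W\left(\frac{t-u}{v-u}\right)\right]dg(t).
\ee}

{\bf Proof.}\ For continuous $F$, the sequence $\{H(R_j)\}$ is distributed as the partial sums of independent standard exponential variables (see Nevzorov (2001)). Hence, given $R_1=u$ and $R_{n+m}=v$, the ratios $(H(R_j)-H(u))/(H(v)-H(u))$, $2\le j\le N+1$, are the order statistics of $N$ independent uniform variables. The average of the densities of the first $n-1$ of them is $w$. Thus
\[
M(u,v)=\int_0^1 g\big(H^{-1}((1-z)H(u)+zH(v))\big)\,w(z)\,dz,
\]
which is continuous and equals (\ref{M}). It is the only continuous version, because the law of $(R_1,R_{n+m})$ charges every non-empty open subset of $\{0\le u<v\}$. Integration by parts gives (\ref{parts}). \hfill$\Box$

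\vspace{0.3cm}We need some notation. Given a real $\beta$, let $k(z)=k(0)e^{\beta z}$, where $k(0)$ is chosen so that $q=wk$ is a probability density in $[0,1]$. Let $\mu$ be the mean of $q$. If $m\ge2$ and $\beta\le0$, then $q'<0$ in $(0,1)$ and so $\mu<1/2$.

For a continuous function $Y$ and $0\le z\le1$, put
\[
\psi_x(z)=Y(x+z)-(1-z)Y(x)-zY(x+1),\qquad LY(x)=\int_0^1\psi_x(z)q(z)\,dz,
\]
and let $\|\psi_x\|=\max_z|\psi_x(z)|$. Note that $\psi_x(y)=\int Y(x+t)\lambda_y(dt)$, where the signed measure $\lambda_y$ has masses $1$, $y-1$ and $-y$ at the points $y$, $0$ and $1$. Likewise $LY(x)=\int Y(x+t)\lambda(dt)$, where $\lambda=\int_0^1\lambda_y\,q(y)\,dy$.

By the transform of a measure we mean the integral of $e^{st}$ with respect to it. The transforms of $\lambda_y$ and $\lambda$ are
\[
\Delta_y(s)=e^{sy}-1+y-ye^s,\qquad \Delta(s)=\int_0^1\Delta_y(s)q(y)\,dy=\hat q(s)-p(s),
\]
where $\hat q(s)=\int_0^1e^{sy}q(y)\,dy$ and $p(s)=1-\mu+\mu e^s$. Integration by parts shows that $\hat q(s)=O(1/(1+|s|))$ in any left half-plane. We shall use the algebraic identity
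\be\label{inv}
\frac1\Delta=-\frac1p-\frac{\hat q}{p^2}+\frac{\hat q^{\,2}}{p^2\Delta}.
\ee

If $Y$ is strictly increasing, put also
\[
D(x)=Y(x+1)-Y(x),\qquad \theta(x)=\frac{\|\psi_x\|}{D(x)}\le1,
\]
\[
\varphi_x(z)=\frac{Y(x+z)-Y(x)}{D(x)}=z+\frac{\psi_x(z)}{D(x)},
\]
and
\begin{align*}
\Phi(x)&=\int_0^1[W(\varphi_x(z))-W(z)]\,k(z)\,dz,\\
J(x)&=\int_0^1[W(z)+w(z)(\varphi_x(z)-z)-W(\varphi_x(z))]\,k(z)\,dz .
\end{align*}
Adding the last two lines, we find
\be\label{basic}
LY(x)=D(x)\,[\Phi(x)+J(x)].
\ee

These quantities are linked to our problem through $Y(x)=H(\ell x)$. Suppose that (\ref{id}) holds for $u=\ell x$ and $v=u+\ell$, and that $g'$ is continuous and non-zero in $[u,v]$. By (\ref{parts}), $\int_0^1[W(\varphi_x(z))-W(z)]g'(u+\ell z)\,dz=0$. Since $|W(\varphi_x(z))-W(z)|\le w(0)\theta(x)$, it follows that
\be\label{link}
|\Phi(x)|\le k(0)\,w(0)\,\theta(x)\max_{0\le z\le1}\left|e^{\beta z}-\frac{g'(\ell x+\ell z)}{g'(\ell x)}\right| .
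\ee

In Lemmas 2--4 we assume $m\ge2$ and $\beta\le0$. All constants in them depend only on $n$, $m$ and $\beta$.

\vspace{0.3cm}{\bf Lemma 2}\ {\it The function $\Delta$ has a double zero at $s=0$ and no other zeros with $\re s\le0$.}

\vspace{0.3cm}{\bf Proof.}\ We have $\Delta(0)=\Delta'(0)=0$ and $\Delta''(0)=\int_0^1(y^2-y)q(y)\,dy<0$. As in Khintchine's representation of a decreasing density, write $q(y)=\nu([y,1])$. Here $\nu$ has the positive density $-q'$ in $(0,1)$, and $q(1)=0$. Then
\[
\Delta(s)=\int_0^1 T_\tau(s)\,\nu(d\tau),\qquad T_\tau(s)=\int_0^\tau\Delta_y(s)\,dy=\frac{e^{s\tau}-1}{s}-\tau+\frac{\tau^2}{2}(1-e^s).
\]
Let $A(x)=x^2/2-1+\cos x$ and $B(s)=1+s-e^s$. For $\omega>0$ and $x=\omega\tau$,
\[
B(i\omega)=A''(\omega)+iA'(\omega),\qquad T_\tau(i\omega)=-\frac{A'(x)+iA(x)}{\omega}+\frac{\tau^2}{2}B(i\omega).
\]
Hence
\be\label{im}
\omega\,\im\left[\overline{B(i\omega)}\,T_\tau(i\omega)\right]=A'(\omega)A'(x)-A''(\omega)A(x).
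\ee
Both $A$ and $A'$ are positive in $(0,\infty)$, and
\[
A'(x)^2-A(x)A''(x)=\left(x\cos\frac x2-2\sin\frac x2\right)^2 .
\]
Therefore $A'/A$ is strictly decreasing, and for $0<x<\omega$
\[
\frac{A'(x)}{A(x)}>\frac{A'(\omega)}{A(\omega)}\ge\frac{A''(\omega)}{A'(\omega)} .
\]
So (\ref{im}) is positive for $0<\tau<1$. Integrating with respect to $\nu$, we obtain $\im[\Delta(i\omega)/B(i\omega)]>0$ for $\omega>0$.

The function $B$ has a double zero at the origin. It has no other zeros with $\re s\le0$, because there $|e^s-1|=|s|\,|\int_0^1e^{sz}dz|<|s|$. In the same half-plane $|\Delta(s)|\le2$ and $|B(s)|\ge|s|-2$. Consequently $\re[s\Delta(s)/B(s)]$ is bounded and harmonic for $\re s<0$, and continuous up to the boundary. By the above and conjugate symmetry, it is negative at $s=i\omega$ for all real $\omega\ne0$. Being the Poisson integral of its boundary values, it is also negative for $\re s<0$. Thus $\Delta$ cannot vanish at any of these points. \hfill$\Box$

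\vspace{0.3cm}{\bf Lemma 3}\ {\it There are $\kappa>0$ and $C_1\ge1$ such that, if $x\le b$ and $Y$ is continuous in $[x,b+1]$, then
\[
\|\psi_x\|\le C_1\left(e^{-\kappa(b-x)}\|\psi_b\|+\max_{x\le t\le b}e^{-\kappa(t-x)}|LY(t)|\right).
\]}

{\bf Proof.}\ Choose $\kappa>0$ with $\mu e^{3\kappa}<1-\mu$. In the half-plane $\re s\le3\kappa$ the function $p$ is bounded away from zero, and so is $\Delta$ outside a compact set. By Lemma 2 we may decrease $\kappa$ so that the origin is the only zero of $\Delta$ in this half-plane. The functions $\Delta_y$ are bounded there and are $O(|s|^2)$ at the origin, uniformly in $y\in[0,1]$. Hence $r_y=\Delta_y\hat q^{\,2}/(p^2\Delta)$ is holomorphic and $O(1/(1+|s|^2))$ in the half-plane, uniformly in $y$.

It follows that
\[
f_y(t)=\frac1{2\pi i}\int_{\re s=\sigma}r_y(s)e^{-st}\,ds
\]
does not depend on $\sigma<3\kappa$ and is $O(e^{-\sigma t})$, uniformly in $y$ and $\sigma$. Letting $\sigma\to-\infty$ shows that $f_y(t)=0$ for $t<0$. Taking $\sigma=2\kappa$ gives $f_y(t)=O(e^{-2\kappa t})$. By Fourier inversion, $r_y$ is the transform of $f_y(t)\,dt$.

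Now multiply (\ref{inv}) by $\Delta_y$ and expand $1/p$ in powers of $e^s$. We see that $\Delta_y/\Delta$ is the transform of a measure $\rho_y$ on $[0,\infty)$ with
\[
C_0=\sup_y\int e^{\kappa t}|\rho_y|(dt)<\infty .
\]
By uniqueness of Fourier transforms, $\lambda_y=\lambda*\rho_y$.

Let $\tilde Y=Y$ in $[x,b]$ and $\tilde Y(t)=Y(b)+(t-b)(Y(b+1)-Y(b))$ for $t\ge b$. Let $\tilde\psi$ correspond to $\tilde Y$. Then $L\tilde Y=0$ in $[b,\infty)$. Since $\tilde Y$ grows at most linearly, Fubini's theorem gives $\tilde\psi_x(y)=\int L\tilde Y(x+t)\rho_y(dt)$. Therefore
\[
\|\tilde\psi_x\|\le C_0\max_{x\le t\le b}e^{-\kappa(t-x)}|L\tilde Y(t)| .
\]
For $x\le t\le b$, both $\|\tilde\psi_t-\psi_t\|$ and $|L\tilde Y(t)-LY(t)|$ are at most $2\|\psi_b\|$, and both vanish if $t\le b-1$. The lemma follows with $C_1=2e^\kappa(C_0+1)$. \hfill$\Box$

\vspace{0.3cm}{\bf Lemma 4}\ {\it There are positive constants $\delta$, $\theta_0$ and $C$ with the following properties. Let $Y$ be continuous and strictly increasing in $[a,\infty)$, let $0\le\varepsilon\le\delta$, and consider the inequality
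\be\label{approx}
|\Phi(x)|\le\delta\,\theta(x)+\varepsilon .
\ee

(a) If (\ref{approx}) holds in $[a,b]$ and $\theta(b)\le\theta_0$, then $\theta(x)\le C(e^{-\kappa(b-x)/2}+\varepsilon)$ in $[a,b]$.

(b) If (\ref{approx}) holds and $\theta>\theta_0$ in $[a,b]$, then $Y(b)-Y(a+1)\le CD(a)$.

(c) If (\ref{approx}) holds in $[a,\infty)$ and $Y$ is unbounded, then $\theta\le C\varepsilon$ in $[a,\infty)$.}

\vspace{0.3cm}{\bf Proof.}\ We first fix the constants. By concavity and Taylor's formula, $0\le J\le C_2\theta^2$ for some $C_2$. Put $C_3=C_1e^{\kappa/4}$ and choose $\theta_1\in(0,1/4)$ so that
\[
C_2C_3\theta_1\le\frac14,\qquad \frac{1+4\theta_1}{1-4\theta_1}\le e^{\kappa/4}.
\]
Let $\theta_0=\theta_1/(8C_3)$.

If $\theta(x)>\theta_0$, then $|\varphi_x(z_0)-z_0|>\theta_0$ for some $z_0$. The function $\varphi_x$ is increasing and maps $[0,1]$ onto itself. Hence $|\varphi_x(z)-z|\ge\theta_0/2$ in a subinterval of $[0,1]$ of length $\theta_0/2$, lying to the right of $z_0$ if $\varphi_x(z_0)>z_0$ and to the left otherwise. By strict concavity, $W(z)+w(z)(y-z)-W(y)$ has a positive minimum over $\{(y,z)\in[0,1]^2:|y-z|\ge\theta_0/2\}$. So there is a constant $j_0>0$ such that $\theta(x)>\theta_0$ implies $J(x)\ge j_0$. Set
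\[
\delta=\min\left\{\theta_0,\ \frac1{4C_3},\ \frac{j_0}{4}\right\},\qquad C=\max\left\{2C_3,\ \frac1{8\delta}\right\}.
\]

(a) The function $\theta$ is continuous. Let $x_0$ be the smallest point of $[a,b]$ such that $\theta\le\theta_1$ in $[x_0,b]$. Take $x,t\in[x_0,b]$ with $0\le t-x\le1/2$. The chords of $Y$ over $[x,x+1]$ and $[t,t+1]$ differ by at most $\|\psi_x\|+\|\psi_t\|$ in an interval of length at least $1/2$. Their slopes therefore satisfy $|D(t)-D(x)|\le4\theta_1(D(x)+D(t))$, whence $D(t)\le e^{\kappa/4}D(x)$. By iteration,
\[
D(t)\le e^{\kappa/4}e^{\kappa(t-x)/2}D(x),\qquad (x_0\le x\le t\le b).
\]
By (\ref{basic}) and (\ref{approx}), $|LY|\le D\,[(\delta+C_2\theta_1)\theta+\varepsilon]$ in $[x_0,b]$. Also $C_3(\delta+C_2\theta_1)\le1/2$. Dividing the inequality of Lemma 3 by $D(x)$, we obtain for $x_0\le x\le b$
\[
\theta(x)\le G(x)+\frac12\max_{x\le t\le b}e^{-\kappa(t-x)/2}\theta(t),\qquad G(x)=C_3\left(\theta_0e^{-\kappa(b-x)/2}+\varepsilon\right).
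\]
Since $e^{-\kappa(t-x)/2}G(t)\le G(x)$, the maximum $\Theta$ of $\theta/G$ over $[x_0,b]$ satisfies $\Theta\le1+\Theta/2$. Thus $\theta\le2G\le\theta_1/2$ in $[x_0,b]$. By continuity $x_0=a$, and (a) follows.

(b) Let $K(z)=\int_0^1(\min\{y,z\}-yz)q(y)\,dy$. Then $0\le K\le1/4$, $K(0)=K(1)=0$, $K'(0)=1-\mu$, $K'(1)=-\mu$ and $K''=-q$. Consider the functional
\[
P(x)=\int_x^{x+1}K(t-x)\,dY(t)=-\int_x^{x+1}K'(t-x)Y(t)\,dt .
\]
The first expression gives $0\le P\le D/4$, and the second gives $P'=-LY$. In $[a,b]$ we have $J\ge4\delta$ and $|\Phi|\le2\delta$, so $P'\le-2\delta D$ by (\ref{basic}). Hence
\[
Y(b)-Y(a+1)\le\int_b^{b+1}Y(t)\,dt-\int_a^{a+1}Y(t)\,dt=\int_a^bD(t)\,dt\le\frac{P(a)}{2\delta}\le\frac{D(a)}{8\delta}.
\]

(c) Since $Y$ is unbounded, (b) shows that $\theta>\theta_0$ cannot hold in any half-line $[a',\infty)$ with $a'\ge a$. So $\theta(b)\le\theta_0$ for arbitrarily large $b$. Apply (a) and let $b\to\infty$ through these values. \hfill$\Box$

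\vspace{0.3cm}The last lemma is a uniqueness statement of Volterra type.

\vspace{0.3cm}{\bf Lemma 5}\ {\it Let $u_0>0$. Suppose $H$ is affine and $g$ is strictly monotone in $[u_0,u_0+\ell]$, and $g$ is continuous and of bounded variation in a neighborhood of this interval. If (\ref{id}) holds whenever $v-u=\ell$, then $H$ is affine in a neighborhood of $[u_0,u_0+\ell]$.}

\vspace{0.3cm}{\bf Proof.}\ Subtract an affine function from $H$ so that the difference $\eta$ vanishes in $[u_0,u_0+\ell]$. For $u$ near $u_0$ and $u\le t\le u+\ell$, write
\[
z=\frac{t-u}{\ell},\qquad \zeta=\frac{H(t)-H(u)}{H(u+\ell)-H(u)},\qquad \tilde w(u,t)=\int_0^1w(z+y(\zeta-z))\,dy .
\]
Then $W(\zeta)-W(z)=\tilde w\cdot(\zeta-z)$. The function $\tilde w$ is continuous, $0\le\tilde w\le w(0)$, and $\tilde w(u_0,t)=w(z)$. By (\ref{parts}),
\be\label{volt}
\eta(u)\int_u^{u+\ell}(1-z)\tilde w\,dg(t)+\eta(u+\ell)\int_u^{u+\ell}z\tilde w\,dg(t)=\int_u^{u+\ell}\eta(t)\tilde w\,dg(t).
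\ee
The two integrals on the left are continuous in $u$ and non-zero at $u_0$. So their absolute values exceed some $c_0>0$ for $u$ near $u_0$.

Let $\tau>0$ be small and $I=[u_0-\tau,u_0]$. For $u\in I$ we have $\eta(u+\ell)=0$, and (\ref{volt}) yields
\[
c_0\max_I|\eta|\le w(0)\,{\rm Var}_I(g)\max_I|\eta| .
\]
Since $g$ is continuous, its variation ${\rm Var}_I(g)$ tends to zero with $\tau$. Hence $\eta=0$ in $I$ for small $\tau$. For $u\in[u_0,u_0+\tau]$ we have $\eta(u)=0$, and (\ref{volt}) yields the same inequality, and the same conclusion, for $I=[u_0+\ell,u_0+\ell+\tau]$. \hfill$\Box$

\subsection{Proof of Theorem 1}

Define $\gamma_0=\ln(1+\delta_0/w(0))$, where $\delta_0$ is the constant $\delta$ of Lemma 4 for $\beta=0$.

\underline{Sufficiency}. Let $Y(x)=H(\ell x)$ and $\beta=\min\{\gamma\ell,0\}$. If $\gamma\le0$, then the maximum in (\ref{link}) tends to zero as $x\to\infty$. If $\gamma>0$, then $k\equiv1$ and the maximum tends to $e^{\gamma\ell}-1<\delta_0/w(0)$. In both cases (\ref{approx}) holds with $\varepsilon=0$ in some half-line $[a,\infty)$.

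Since $H$ is unbounded, Lemma 4(c) gives $\theta=0$ there. Thus $Y$ is affine in each $[x,x+1]$ with $x\ge a$, and hence in $[a,\infty)$. Let $u_0\ge0$ be the smallest number such that $H$ is affine in $[u_0,\infty)$. By (i) and Lemma 5, $u_0$ cannot be positive. As $H(0)=0$, we conclude that $H(x)=cx$ with $c>0$, which is (\ref{exp}).

\underline{Necessity}. This is contained in Lemma 1.

\subsection{Proof of Theorem 2}

Take $Y(x)=H(\ell x)$ and $\beta=0$. By (\ref{parts}), $\varepsilon=\sup_{x\ge0}|\Phi(x)|$, while the quantity to be estimated is $\sup_{x\ge0}\theta(x)$. The lower bound follows from $|\Phi|\le w(0)\theta$. If $\varepsilon\le\delta$, the upper bound is Lemma 4(c). If $\varepsilon>\delta$, it follows from $\theta\le1<\varepsilon/\delta$.

\subsection{Proof of Theorem 3}

(a) Let $\xi>0$ satisfy $\tan\xi=\xi$, put $\omega=2\xi/\ell$, and take the hazard rate $H'(t)=1+\frac12\cos\omega t$. With $t_0=u+\ell/2$, formula (\ref{M}) gives
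\begin{align*}
[H(u+\ell)-H(u)]\,[M(u,u+\ell)-t_0]&=\int_{-\ell/2}^{\ell/2}y\,H'(t_0+y)\,dy\\
&=-\frac{\sin\omega t_0}{\omega^2}(\sin\xi-\xi\cos\xi)=0 .
\end{align*}
This is (\ref{id}) for $v=u+\ell$.

(b) Here $W(z)=z$. By (\ref{parts}), identity (\ref{id}) says that $\int_u^v(H-\Lambda_{u,v})\,dg=0$, where $\Lambda_{u,v}$ is the chord of $H$ over $[u,v]$. From this equation for $[u,u+2\ell]$ subtract those for $[u,u+\ell]$ and $[u+\ell,u+2\ell]$. We get
\[
\left[H(u+\ell)-\frac{H(u)+H(u+2\ell)}2\right]\int_u^{u+2\ell}\left(1-\frac{|t-u-\ell|}{\ell}\right)dg(t)=0 .
\]
The integral is non-zero, so $H(u+j\ell)=H(u)+j[H(u+\ell)-H(u)]$ for $j=1,2,\ldots$ Since $H$ is monotone, $\lim_j H(u+j\ell)/j$ does not depend on $u$. Call it $c\ell$. Then $\eta(t)=H(t)-ct$ is continuous with period $\ell$, and
\[
\int_u^{u+\ell}[\eta(t)-\eta(u)]\,dg(t)=0,\qquad (u\ge0).
\]
Taking for $u$ a maximum point of $\eta$, we see that $\eta$ is constant. As $\eta(0)=0$, (\ref{exp}) follows.

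(c) Take $\beta=\gamma\ell$. Then (\ref{big}) means that $\mu>1/2$. We shall construct a non-affine $Y$ in $[0,\infty)$, with continuous derivative $Y'\ge1/2$, such that $\Phi\equiv0$. By (\ref{parts}), $H(t)=Y(t/\ell)-Y(0)$ then gives the required c.d.f.

The zeros of $p$ lie on the line $\re s=\ln((1-\mu)/\mu)<0$. Also $\Delta(s+2\pi ij)\to-p(s)$ locally uniformly as the integer $j\to\infty$. By Hurwitz's theorem, $\Delta$ has a zero $s_0$ with $\re s_0=-\alpha<0$. The function $\eta_0(x)=\re e^{s_0x}$ satisfies $L\eta_0=0$.

Choose $\sigma\in(\alpha,2\alpha)$ so that neither $p$ nor $\Delta$ vanishes on the line $\re s=-\sigma$. Both are then bounded away from zero in a strip around this line. In the strip, the last term of (\ref{inv}) is holomorphic and $O(1/(1+|s|^2))$, and $1/p$ is a geometric series in $e^s$ or in $e^{-s}$. Invert the last term as in Lemma 3, shifting the contour to either side within the strip. This shows that on the line $1/\Delta$ is the transform of a real signed measure $\rho$ on $(-\infty,\infty)$ with $\int e^{-\sigma t}|\rho|(dt)<\infty$. Hence $\lambda*\rho$ is the unit mass at zero.

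For $f$ continuously differentiable in $[-1,\infty)$, let
\[
\|f\|_\sigma=\sup_{x\ge-1}e^{\sigma x}(|f(x)|+|f'(x)|),
\]
and define $\|f\|_\alpha$ and $\|f\|_{2\alpha}$ similarly. Fix a smooth $\chi$ equal to $0$ in $(-\infty,-1]$ and to $1$ in $[0,\infty)$. Extend $\chi f$ by zero and put $\Gamma f(x)=\int(\chi f)(x+t)\rho(dt)$. The operator $\Gamma$ is bounded in the norm $\|\cdot\|_\sigma$, and $L\Gamma f=f$ in $[0,\infty)$.

For $Y(x)=x+\eta(x)$ with $\|\eta\|_\alpha$ small, denote $Q(\eta)=DJ$. Since $W$ is a polynomial,
\[
Q(\eta)(x)=-\sum_{j=2}^{N}\frac{D(x)^{1-j}}{j!}\int_0^1W^{(j)}(z)\,\psi_x(z)^j\,k(z)\,dz .
\]
As functions of $x$, both $\psi_x(z)$ and $D(x)-1$ depend linearly on $\eta$ and have $\|\cdot\|_\alpha$-norm at most $2\|\eta\|_\alpha$. Moreover, $\|f_1f_2\|_{2\alpha}\le\|f_1\|_\alpha\|f_2\|_\alpha$ and $\sigma<2\alpha$. Therefore $Q(0)=0$ and, for small $\|\eta_1\|_\alpha$ and $\|\eta_2\|_\alpha$,
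\[
\|Q(\eta_1)-Q(\eta_2)\|_\sigma\le{\rm const}\cdot(\|\eta_1\|_\alpha+\|\eta_2\|_\alpha)\,\|\eta_1-\eta_2\|_\alpha .
\]
Also $\|f\|_\alpha\le e^{\sigma-\alpha}\|f\|_\sigma$. So for small $\varepsilon>0$ the map $f\mapsto\Gamma Q(\varepsilon\eta_0+f)$ is a contraction of the ball $\|f\|_\sigma\le\varepsilon$ into itself.

Let $f$ be its fixed point and $Y(x)=x+\varepsilon\eta_0(x)+f(x)$. Then $Y'\ge1/2$ if $\varepsilon$ is small. In $[0,\infty)$ we have $LY=Lf=DJ$, so $\Phi=0$ by (\ref{basic}). Finally, $Y(x)-x$ tends to zero at infinity, while $\limsup_{x\to\infty}e^{\alpha x}|Y(x)-x|=\varepsilon$. Thus $Y$ is not affine.

\subsection{Proof of Theorem 4}

\underline{Sufficiency}. We first find an interval in which $H$ is affine. Choose $0<t_0<t_1<t_2<t_3<t_4$ such that $g'\ne0$ in $[t_0,t_4]$. Let $\ell\in S$ be small, $Y(x)=H(\ell x)$ and $\beta=0$. By (\ref{link}) and the uniform continuity of $g'$ in $[t_0,t_4]$, inequality (\ref{approx}) holds with $\varepsilon=0$ in $[t_0/\ell,t_3/\ell]$. If $\theta>\theta_0$ throughout $[t_2/\ell,t_3/\ell]$, then Lemma 4(b) gives
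\[
H(t_3)-H(t_2+\ell)\le C\,[H(t_2+\ell)-H(t_2)],
\]
which is false for small $\ell$. So Lemma 4(a) applies with some $b\in[t_2/\ell,t_3/\ell]$, and for $t_0\le u\le t_1$
\[
|H(u)-2H(u+\ell/2)+H(u+\ell)|\le2\|\psi_{u/\ell}\|\le2CH(t_4)\,e^{-\kappa(t_2-t_1)/(2\ell)} .
\]
Divide by $\ell^2$ and let $\ell\to0$ through $S$. We find that $H''=0$ in $(t_0,t_1)$ in the sense of distributions. Hence $H$ is affine there.

Let $(a,b)\subset(0,\infty)$ be the largest open interval containing $(t_0,t_1)$ in which $H$ is affine. We claim that $g$ is strictly monotone in some $[b-\tau,b]$ if $b<\infty$, and in some $[a,a+\tau]$ if $a>0$. Given the claim, Lemma 5 with a small $\ell\in S$ contradicts maximality unless $a=0$ and $b=\infty$. Then (\ref{exp}) follows.

The claim is clear if the zeros of $g'$ are isolated, so let $S=(0,\infty)$. Formula (\ref{M}) is unchanged by an increasing affine transformation of $H$. We may therefore assume in it that $H(t)=t$ in $(a,b)$.

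Suppose $b<\infty$. By maximality there is $v>b$ with $V=H(v)\ne v$, and necessarily $V>b$. For $a<u<b$, split the integrals on both sides of (\ref{id}) at $t=b$. This gives
\be\label{ode}
\int_u^b g(t)Z(u,t)\,dt=f(u),
\ee
where
\[
Z(u,t)=\frac1{V-u}\,w\left(\frac{t-u}{V-u}\right)-\frac1{v-u}\,w\left(\frac{t-u}{v-u}\right).
\]
Here $Z$ is a polynomial in $t$. Its coefficients and the function $f$ are rational in $u$, with poles only at $v$ and $V$. Also $Z(u,u)=w(0)[(V-u)^{-1}-(v-u)^{-1}]\ne0$.

Differentiating (\ref{ode}) expresses $g(u)$ as an affine function of the finitely many quantities $y_i(u)=\int_u^bt^ig(t)\,dt$, with coefficients analytic for $u<\min\{v,V\}$. Since $y_i'(u)=-u^ig(u)$, the $y_i$ solve a linear system of differential equations with coefficients analytic in the same range. Thus $g$ coincides in $(a,b]$ with a function analytic in $(a,\min\{v,V\})$. This function is not constant, because $g'\ne0$ in $(t_0,t_1)$. So it is strictly monotone in some $[b-\tau,b]$.

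Suppose $a>0$. Choose $u\in(0,a)$ with $U=H(u)\ne u$; then $U<a$. For $a<v<b$ we obtain in the same way that $\int_a^vg(t)Z_1(v,t)\,dt$ is rational in $v$, with poles only at $u$ and $U$, where
\[
Z_1(v,t)=\frac1{v-U}\,w\left(\frac{t-U}{v-U}\right)-\frac1{v-u}\,w\left(\frac{t-u}{v-u}\right).
\]
Recall that $w$ has a zero of exact order $m-1$ at $1$. Hence, at $t=v$, the derivatives $\partial^jZ_1/\partial v^j$ vanish for $j<m-1$. The one of order $m-1$ is a non-zero multiple of $(v-U)^{-m}-(v-u)^{-m}\ne0$. So $m$ differentiations express $g(v)$ as an affine function of the integrals $\int_a^vt^ig(t)\,dt$, with coefficients analytic for $v>\max\{u,U\}$. As before, $g$ coincides in $[a,b)$ with a non-constant function analytic in $(\max\{u,U\},b)$. This proves the claim.

\underline{Necessity}. This is contained in Lemma 1.

\section*{References}

\begin{description}
\item Akhundov, I.S. and Nevzorov, V.B. (2007). Conditional distributions of record values and characterizations of distributions. {\it J. Math. Sci.} 145, 4837--4842.

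\item Bairamov, I., Ahsanullah, M. and Pakes, A.G. (2005). A characterization of continuous distributions via regression on pairs of record values. {\it Aust. N. Z. J. Stat.} 47, 543--547.

\item Delsarte, J. and Lions, J.-L. (1959). Moyennes g\'en\'eralis\'ees. {\it Comment. Math. Helv.} 33, 59--69.

\item Dembi\'nska, A. and Weso\l owski, J. (2000). Linearity of regression for non-adjacent record values. {\it J. Statist. Plann. Inference} 90, 195--205.

\item Hale, J.K. and Verduyn Lunel, S.M. (1993). {\it Introduction to Functional Differential Equations.} Springer, New York.

\item Nevzorov, V.B. (2001). {\it Records: Mathematical Theory.} AMS, Providence, RI.

\item P\'olya, G. (1918). \"Uber die Nullstellen gewisser ganzer Funktionen. {\it Math. Z.} 2, 352--383.

\item Yanev, G.P. (2010). Characterizations of exponential distribution via conditional expectations of record values. arXiv:1010.3668.

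\item Yanev, G.P. (2012). Characterization of exponential distribution via regression of one record value on two non-adjacent record values. {\it Metrika} 75, 743--760.

\item Yanev, G.P. (2017). Characterization of exponential distribution through bivariate regression of record values revisited. arXiv:1702.06195.

\item Yanev, G.P. and Ahsanullah, M. (2009). On characterizations based on regression of linear combinations of record values. arXiv:0905.4230.

\item Yanev, G.P., Ahsanullah, M. and Beg, M.I. (2008). Characterizations of probability distributions via bivariate regression of record values. {\it Metrika} 68, 51--64.

\item Zalcman, L. (1972). Analyticity and the Pompeiu problem. {\it Arch. Rational Mech. Anal.} 47, 237--254.
\end{description}

\end{document}
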